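\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\KSD}{KSD}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
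\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Dimension-Free Descent Lemma for SVGD\\ with Random Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Variational Gradient Descent (SVGD) approximates a target distribution by repeatedly transporting a probability measure. The known descent lemmas for SVGD keep the transport map invertible. A step size chosen in advance must then shrink with the initial Kullback--Leibler divergence $\Delta$, which is typically of the order of the dimension $d$. We prove a descent lemma that does not need invertibility. If the step sizes are drawn independently and uniformly from $[\gamma/2,\gamma]$, then SVGD in the population limit descends in expectation for a value of $\gamma$ that depends only on the smoothness of the potential and of the kernel. No functional inequality is assumed. A squared Kernelized Stein Discrepancy of $\varepsilon$ is reached in $\cO(\Delta/\varepsilon)=\tilde\cO(d/\varepsilon)$ iterations. For step sizes chosen in advance, the previous bounds were $\tilde\cO(d^{3/2}/\varepsilon)$ under Talagrand's inequality T1 and $\tilde\cO(d^2/\varepsilon)$ without it. Randomness is necessary: for deterministic step sizes chosen in advance, we show that the worst-case complexity is of order $\Delta^{3/2}/\varepsilon$. Finally, under additional smoothness, we extend the descent lemma to finitely many particles.
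\end{abstract}

\section{Introduction}

Many problems in Bayesian inference require samples from a distribution on $\R^d$ of the form
\[
\pi(x)\propto \exp(-F(x)),
\]
where the potential $F$ is smooth but not convex and the normalizing constant is unavailable. Since $d$ is often large, one wants to know how the cost of a sampler grows with $d$ and with the inverse of the accuracy $\varepsilon$. The dimension usually enters twice. The initial error $\Delta\coloneqq\KL(\mu_0|\pi)$ is of order $d$, and the step size has to decrease with $d$. This paper removes the second dependence for SVGD.

\subsection{Stein Variational Gradient Descent (SVGD)}

SVGD \citep{liu2016} moves a set of particles along a vector field taken in a Reproducing Kernel Hilbert Space (RKHS). With infinitely many particles, a regime called the population limit, it is a gradient descent on the Kullback--Leibler (KL) divergence. The norm of the gradient is the Kernelized Stein Discrepancy (KSD).

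In Euclidean space, gradient descent on an $L$-smooth function can use the step size $1/L$ from any starting point. No such statement was available for SVGD. When the step size times the KSD is large, the update can send several points to the same place, and the KL divergence can become infinite in one iteration. We show that the loss of entropy is nevertheless quadratic on average over the step size, with a constant that does not depend on $d$.

\subsection{Related works}

In discrete time, \citet[Theorem 3.3]{liu2017} proved a descent property for step sizes of the order of the inverse of the current KSD. \citet{korba2020} obtained a rate by assuming a bound on the KSD along the trajectory. \citet{salim2022} derived such a bound from Talagrand's inequality T1, and \citet{sun2023} extended their argument to $(L_0,L_1)$-smooth potentials. For the continuous time dynamics, see \citet{lu2019,duncan2023,chizat2026}.

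With $N$ particles, the first rate is due to \citet{shi2023}. \citet{banerjee2025} obtained a squared KSD of order $1/N$ by following the KL divergence of the joint law of the particles. \citet[Theorem 3]{liu2026} reach this order under weaker assumptions, after $N^2$ iterations. We use the same joint KL divergence in Section~\ref{sec:finite}.

Random step sizes and logarithmic potentials were used by \citet{altschuler2024} for a different purpose, namely to accelerate Euclidean gradient descent. The entropy that a map loses by being non-injective is the folding entropy of \citet{ruelle1996}. Our main technical task is to bound it without any dependence on the dimension.

\subsubsection{Comparison to \citet{salim2022} and \citet{liu2026}}

Our starting point is the descent lemma of \citet[Theorem 3.2]{salim2022}. It assumes that the Hessian of $F$ is bounded by $L$ and that $\pi$ satisfies T1 with constant $\lambda$. Its step size is at most of order $\sqrt{\lambda/\Delta}/L$, which leads to the complexity $\tilde\cO(Ld^{3/2}/(\lambda^{1/2}\varepsilon))$.

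Recently, \citet[Theorem 1]{liu2026} removed T1 and the lower bound on the Hessian, at the price of a step size of order $1/\Delta$. They also analyze an adaptive rule that divides the step size by the current KSD \citep[Theorem 2]{liu2026}. That rule already needs only $\cO(\Delta/\varepsilon)$ iterations for $\varepsilon\le1$. It does so by monitoring the trajectory and shortening the step until the update is invertible. Our step sizes ignore the trajectory, and they do not shrink when the KSD is large. Table~\ref{tab} compares the rates.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Step sizes & Further assumptions & Squared KSD\\
\midrule
\citet{salim2022} & constant, $\lesssim\sqrt{\lambda/\Delta}$ & T1, bounded Hessian & $\Delta^{3/2}/(\sqrt\lambda\, n)$ at best\\
\citet{liu2026} & constant, $\asymp 1/\Delta$ & $k\in C^2$ & $\Delta^2/n$\\
\citet{liu2026} & adaptive, $\propto 1/\KSD$ & $k\in C^2$ & $\Delta/n+\Delta^2/n^2$\\
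Theorem~\ref{th:det} & constant, $\asymp 1/\sqrt\Delta$ & none & $\Delta^{3/2}/n$ (sharp)\\
Theorem~\ref{th:main} & i.i.d., $\asymp 1$ & Assumption~\ref{ass:lip} & $\Delta/n$\\
\bottomrule
\end{tabular}
\caption{Bounds after $n$ iterations in the population limit, under Assumptions~\ref{ass:F} and~\ref{ass:k}, for $\Delta\ge1$ and fixed smoothness constants. The last line holds in expectation.}
\label{tab}
\end{table}

\subsection{Contributions}

Without convexity, functional inequalities or assumptions on the trajectory, we prove the following.
\begin{itemize}
\item A descent lemma for random step sizes whose scale depends neither on $d$ nor on $\mu_0$ (Theorem~\ref{th:main}). It gives almost sure weak convergence and the complexity $\tilde\cO((L+1)d/\varepsilon)$. A random perturbation of relative size $\delta$ is enough, at a cost logarithmic in $1/\delta$.
\item The worst-case complexity of deterministic step sizes chosen in advance. A constant step size achieves $\cO(\Delta^{3/2}/\varepsilon)$ (Theorem~\ref{th:det}). No such schedule does better, even for the standard Gaussian target (Theorem~\ref{th:lower}).
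\item A version of the descent lemma for $N$ particles, under additional smoothness (Theorem~\ref{th:finite}). Up to logarithmic factors, the step size and the number of iterations are those of the population limit, and $\tilde\cO((L+1)d/\varepsilon)$ particles suffice.
\end{itemize}

\subsection{Paper structure}

Section~\ref{sec:background} gives the setting. Section~\ref{sec:analysis} states a Taylor inequality for steps of arbitrary length, and then the descent lemmas. Section~\ref{sec:conv} contains their consequences, the lower bound and the extension to finitely many particles. The longer proofs are in the Appendix.

\section{Background and Notation}\label{sec:background}

\subsection{Notation}

We write $J\phi$ for the Jacobian of a map $\phi$, $\diver\phi$ for its trace, and $T\#\mu$ for the image of a measure $\mu$ by a map $T$. The Hilbert--Schmidt and operator norms are $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\op}$, and $\log^+=\max(\log,0)$. The notation $\tilde\cO$ hides logarithmic factors.

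\subsection{The target distribution}

\begin{assumption}\label{ass:F}
The potential $F$ is $C^1$, $e^{-F}$ is integrable, and there is $L>0$ such that
\[
F(x+u)\le F(x)+\ps{\nabla F(x),u}+\tfrac L2\|u\|^2\qquad\text{for all }x,u\in\R^d.
\]
\end{assumption}

This is the upper smoothness used by \citet{liu2026}. It holds if the Hessian satisfies $\|H_F\|_{\op}\le L$. We set $\cF(\mu)\coloneqq\KL(\mu|\pi)$ and always assume $\cF(\mu_0)<\infty$.

We will use the Donsker--Varadhan formula \citep[Lemma 1.4.3]{dupuis1997}. It states that $\KL(P|\Pi)$ is the smallest constant for which
\begin{equation}\label{eq:DV}
\int f\,dP\le \KL(P|\Pi)+\log\int e^f d\Pi
\end{equation}
holds for all bounded Borel $f$. By truncation, \eqref{eq:DV} also holds for $f\ge0$ and for $f\in L^1(P)$.

\subsection{Reproducing Kernel Hilbert Space}

Let $k$ be a positive semidefinite kernel with RKHS $\cH_0$ and feature map $\Phi(x)=k(\cdot,x)$. Let $\cH=\cH_0^d$ and $\nabla\Phi=(\partial_1\Phi,\dots,\partial_d\Phi)$. The first assumption below is that of \citet{salim2022}. The second is used only with random step sizes.

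\begin{assumption}\label{ass:k}
The map $\Phi:\R^d\to\cH_0$ is $C^1$, and there is $B>0$ with $\|\Phi(x)\|_{\cH_0}\le B$ and $\|\nabla\Phi(x)\|_{\cH}\le B$ for all $x$.
\end{assumption}

\begin{assumption}\label{ass:lip}
For all $x,y$, $\|\nabla\Phi(x)-\nabla\Phi(y)\|_{\cH}\le B\|x-y\|$.
\end{assumption}

Both hold for every translation invariant kernel whose spectral measure has a finite fourth moment. This covers the Gaussian and inverse multiquadric kernels, and the Mat\'ern kernels of order greater than $2$. For $k_{\mathrm G}(x,y)=\exp(-\|x-y\|^2/(2d))$, the spectral measure is $\cN(0,I/d)$, and one can take $B=\sqrt3$ in every dimension.

Each $g\in\cH$ can be written $g(x)=G\Phi(x)$, where $G:\cH_0\to\R^d$ is given by $Gf=(\ps{g_i,f}_{\cH_0})_{i\le d}$ and satisfies $\|G\|_{\HS}=\|g\|_{\cH}$. Under Assumption~\ref{ass:k}, $g$ is therefore $C^1$ and
\begin{equation}\label{eq:g}
\|g(x)\|\le B\|g\|_{\cH},\qquad \|Jg(x)\|_{\HS}\le B\|g\|_{\cH}.
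\end{equation}

\subsection{Stein Variational Gradient Descent}

For a probability measure $\mu$ that integrates $\|\nabla F\|$, define
\[
h_\mu\coloneqq\int\big(\nabla F(x)\Phi(x)-\nabla\Phi(x)\big)d\mu(x)\in\cH,\qquad \KSD(\mu|\pi)\coloneqq\|h_\mu\|_{\cH}.
\]
The reproducing property gives
\begin{equation}\label{eq:stein}
\ps{h_\mu,g}_{\cH}=\int\big(\ps{\nabla F,g}-\diver g\big)d\mu\qquad\text{for all }g\in\cH.
\end{equation}
In the population limit, SVGD with step sizes $\gamma_0,\gamma_1,\dots$ is the recursion
\begin{equation}\label{eq:svgd}
\mu_{n+1}=(I-\gamma_nh_{\mu_n})\#\mu_n .
\end{equation}
SVGD with $N$ particles is the same recursion started from an empirical measure with $N$ atoms. The next proposition shows that $h_\mu$ is defined whenever $\cF(\mu)<\infty$.

\begin{proposition}\label{prop:score}
Let Assumptions~\ref{ass:F} and~\ref{ass:k} hold, and let $\cF(\mu)<\infty$. Then
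\[
\int\|\nabla F\|^2d\mu\le 2L\big(d+2\cF(\mu)\big),\qquad
\KSD(\mu|\pi)\le B\Big(1+\sqrt{2L(1+2\cF(\mu))}\Big).
\]
\end{proposition}

\paragraph{Random step sizes.} For $\gamma>0$ and $\delta\in(0,1/2]$, we denote by $\mathcal U_{\gamma,\delta}$ the uniform distribution on $[(1-\delta)\gamma,\gamma]$. With random step sizes, one number $\gamma_n\sim\mathcal U_{\gamma,\delta}$ is drawn per iteration and is shared by all particles. No noise is added to their positions.

\section{Analysis of SVGD}\label{sec:analysis}

\subsection{A fundamental inequality}

The Taylor inequalities of \citet[Proposition 5]{korba2020} and \citet[Proposition 3.1]{salim2022} apply to a step $I-tg$ with $tB\|g\|_{\cH}<1$. The following one applies to every step.

\begin{proposition}\label{prop:taylor}
Let Assumptions~\ref{ass:F} and~\ref{ass:k} hold. Let $\cF(\mu)<\infty$ and $g\in\cH$.
\begin{enumerate}
\item[(i)] If $t>0$ and $tB\|g\|_{\cH}\le1/2$, then
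\[
\cF\big((I-tg)\#\mu\big)\le\cF(\mu)-t\ps{h_\mu,g}_{\cH}+t^2B^2\big(\tfrac L2+1\big)\|g\|_{\cH}^2 .
\]
\item[(ii)] Let Assumption~\ref{ass:lip} also hold. There is a Borel function $\Theta:(0,\infty)\to[0,\infty]$, depending on $\mu$ and $g$, such that for all $t>0$,
\begin{equation}\label{eq:taylor}
\cF\big((I-tg)\#\mu\big)\le\cF(\mu)-t\ps{h_\mu,g}_{\cH}+t^2B^2\big(\tfrac L2+7+8\Theta(t)\big)\|g\|_{\cH}^2 .
\end{equation}
It vanishes when $tB\|g\|_{\cH}\le 1/2$. For every $\gamma>0$, $\delta\in(0,1/2]$ and $t\sim\mathcal U_{\gamma,\delta}$,
\begin{equation}\label{eq:Theta}
\E\,\Theta(t)\le1+\log(2/\delta),\qquad \E\, e^{\Theta(t)/2}\le3/\sqrt\delta .
\end{equation}
\end{enumerate}
\end{proposition}

The function $\Theta$ can be infinite at some step sizes. The bounds \eqref{eq:Theta} say that bad step sizes are rare, uniformly in $\mu$, $g$ and $d$.

The proof rests on a geometric estimate. For a real square matrix $A$, let
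\[
D(A)\coloneqq|\det(I-A)|\,e^{\tr A}
\]
be the modulus of the Carleman--Fredholm determinant of $I-A$. We show that if $tB\|g\|_{\cH}\ge1$, then for every $y\in\R^d$,
\begin{equation}\label{eq:fiber}
\sum_{x\,:\,x-tg(x)=y}D\big(tJg(x)\big)\le\exp\big(5t^2B^2\|g\|_{\cH}^2\big).
\end{equation}
Thus a point can have very many preimages only if $D$ is small at most of them. This bounds the folding entropy by a quadratic term plus an integral of $\log^+(1/D)$. As a function of $t$, $\log^+(1/D)$ has only logarithmic singularities, and these are integrable.

\subsection{Main result}

\begin{theorem}[Descent lemma]\label{th:main}
Let Assumptions~\ref{ass:F}, \ref{ass:k} and~\ref{ass:lip} hold. Run \eqref{eq:svgd} with independent step sizes $\gamma_n\sim\mathcal U_{\gamma,\delta}$.
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{eq:step}
\gamma\le\frac1{B^2\big(2L+60+32\log(2/\delta)\big)},
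\end{equation}
then for every $n$, almost surely, $\cF(\mu_n)<\infty$ and
\begin{equation}\label{eq:descent}
\E\big[\cF(\mu_{n+1})\,\big|\,\gamma_0,\dots,\gamma_{n-1}\big]\le\cF(\mu_n)-\frac\gamma2\KSD^2(\mu_n|\pi).
\end{equation}
\item[(ii)] Let $p\in(0,1)$. If
\[
\frac1\gamma\ge B^2\Big(L+14+32\log\frac{3(1+\cF(\mu_0))}{p\sqrt\delta}\Big),
\]
then with probability at least $1-p$, simultaneously for all $n\ge0$,
\[
\cF(\mu_{n+1})\le\cF(\mu_n)-\frac{\gamma_n}2\KSD^2(\mu_n|\pi).
\]
\end{enumerate}
\end{theorem}

For $\delta=1/2$, condition \eqref{eq:step} is met by $\gamma=1/(B^2(2L+105))$. The target enters only through $L$, and neither $d$ nor $\mu_0$ appears. Part (ii) shows that descent along the whole trajectory costs only a logarithm of $\cF(\mu_0)$.

For a constant step size we have the following result, in which Assumption~\ref{ass:lip} is not needed.

\begin{theorem}[Constant step size]\label{th:det}
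Let Assumptions~\ref{ass:F} and~\ref{ass:k} hold. If $\gamma_n=\gamma$ for all $n$, with
\[
\frac1\gamma\ge B^2\Big(L+2+2\sqrt{2L(1+2\cF(\mu_0))}\Big),
\]
then $\cF(\mu_{n+1})\le\cF(\mu_n)-\frac\gamma2\KSD^2(\mu_n|\pi)$ for every $n$.
\end{theorem}

This recovers the order $\cF(\mu_0)^{-1/2}$ of the step size of \citet{salim2022} without T1. Section~\ref{sec:lower} shows that the order is sharp.

\section{Convergence and Complexity}\label{sec:conv}

\subsection{Convergence}

\begin{corollary}[Weak convergence]
Consider the setting of Theorem~\ref{th:main}(i) or of Theorem~\ref{th:det}. Assume that $\pi$ is the only probability measure $\mu$ with $\cF(\mu)<\infty$ and $\KSD(\mu|\pi)=0$. Then $\mu_n\to\pi$ weakly, almost surely.
\end{corollary}

\begin{proof}
By \eqref{eq:descent}, $\cF(\mu_n)+\frac\gamma2\sum_{j<n}\KSD^2(\mu_j|\pi)$ is a nonnegative supermartingale. Hence, almost surely, $\sup_n\cF(\mu_n)<\infty$ and $\KSD(\mu_n|\pi)\to0$.

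On this event we follow the compactness argument of \citet{salim2022}, with Proposition~\ref{prop:score} in place of T1. The sublevel sets of $\cF$ are weakly compact \citep[Lemma 1.4.3]{dupuis1997}. Let $\mu_\star$ be a limit point of $(\mu_n)$, so that $\cF(\mu_\star)<\infty$. For $g\in\cH$, the integrand in \eqref{eq:stein} is continuous, and Proposition~\ref{prop:score} bounds it in $L^2(\mu_n)$ uniformly in $n$. We can therefore pass to the limit along the subsequence, which gives $\ps{h_{\mu_\star},g}_{\cH}=0$. Thus $\mu_\star=\pi$.
\end{proof}

\subsection{Complexity}

Let $\bar\mu_n\coloneqq\frac1n\sum_{j=0}^{n-1}\mu_j$.

\begin{corollary}[Convergence rate]\label{cor:rate}
In the setting of Theorem~\ref{th:main}(i) or of Theorem~\ref{th:det},
\[
\E\KSD^2(\bar\mu_n|\pi)\le\frac1n\sum_{j=0}^{n-1}\E\KSD^2(\mu_j|\pi)\le\frac{2\cF(\mu_0)}{\gamma n}.
\]
\end{corollary}

\begin{proof}
The first inequality holds because $\mu\mapsto h_\mu$ is linear. For the second, take expectations in \eqref{eq:descent}, sum, and use $\cF\ge0$.
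\end{proof}

To express the result in terms of $d$, normalize $F$ so that $\int e^{-F}=1$, and take $\mu_0=\cN(x_\star,I/L)$ with $\nabla F(x_\star)=0$. Assumption~\ref{ass:F} gives $\int F\,d\mu_0\le F(x_\star)+d/2$. Subtracting the entropy of $\mu_0$ yields the bound of \citet[Lemma 1]{vempala2019},
\[
\cF(\mu_0)\le F(x_\star)+\frac d2\log\frac L{2\pi}.
\]
As in \citet{salim2022}, we regard the right-hand side as $\tilde\cO(d)$ and $B$ as a constant.

\begin{corollary}[Complexity]\label{cor:comp}
Let Assumptions~\ref{ass:F}, \ref{ass:k} and~\ref{ass:lip} hold. Draw the step sizes independently and uniformly from $[\gamma/2,\gamma]$, with $\gamma=1/(B^2(2L+105))$. Then $\E\KSD^2(\bar\mu_n|\pi)\le\varepsilon$ as soon as
\[
n\ge\frac{2B^2(2L+105)\,\cF(\mu_0)}\varepsilon .
\]
For $\mu_0=\cN(x_\star,I/L)$, this is $\tilde\cO((L+1)d/\varepsilon)$ iterations.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:rate} with $\delta=1/2$.
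\end{proof}

\subsection{A lower bound for deterministic step sizes}\label{sec:lower}

For fixed $L$ and $B$, and $\cF(\mu_0)\le\Delta$ with $\Delta\ge1$, Theorem~\ref{th:det} gives the complexity $\cO(\Delta^{3/2}/\varepsilon)$. No deterministic schedule chosen in advance improves on this, even if it depends on $\Delta$, $\varepsilon$ and $d$.

\begin{theorem}[Lower bound]\label{th:lower}
Let $d\ge1$ and $\pi=\cN(0,I_d)$. Let $\varepsilon\in(0,1/4]$, $\Delta\ge9\max(12,\log(1/\varepsilon))^2$ and
\[
n=\Big\lfloor\frac{\Delta^{3/2}}{648\,\varepsilon}\Big\rfloor .
\]
For every deterministic sequence of positive step sizes, there are a kernel satisfying Assumptions~\ref{ass:k} and~\ref{ass:lip} with $B=9$, and a measure $\mu_0$ with $\cF(\mu_0)\le\Delta$, such that every convex combination $\mu$ of $\mu_0,\dots,\mu_n$ has $\KSD^2(\mu|\pi)>\varepsilon$. The kernel can be chosen so that its RKHS contains that of $k_{\mathrm G}$.
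\end{theorem}

The target satisfies T1 and has $L=\lambda=1$, so the exponent $3/2$ is not caused by the use of T1 or by a lack of convexity. On the same instances, random step sizes need $\cO(\Delta/\varepsilon)$ iterations by Corollary~\ref{cor:comp}. Note that the kernel and the initial measure are built from the schedule. The theorem does not exclude better bounds for a particular kernel or initialization.

\subsection{Finitely many particles}\label{sec:finite}

Let $x_0^1,\dots,x_0^N$ be i.i.d.\ with law $\mu_0$, independent of the step sizes, and let
\[
x_{n+1}^i=x_n^i-\gamma_nh_{\mu_n^N}(x_n^i),\qquad \mu_n^N=\frac1N\sum_{i=1}^N\delta_{x_n^i}.
\]
Let $P_n$ be the joint law of $(x_n^1,\dots,x_n^N)$ given $\gamma_0,\dots,\gamma_{n-1}$, and set $\cF_n^N\coloneqq\frac1N\KL(P_n|\pi^{\otimes N})$. In particular $\cF^N_0=\cF(\mu_0)$.

\begin{assumption}\label{ass:third}
The potential $F$ is $C^2$ with $\|H_F\|_{\op}\le L$. For some $M\ge1$, $H_F$ is $M$-Lipschitz and the map $(x,y)\mapsto\nabla_yk(x,y)$ has an $MB^2$-Lipschitz Jacobian, both in operator norm.
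\end{assumption}

\begin{theorem}[Descent lemma with $N$ particles]\label{th:finite}
There are universal constants $c,C>0$ with the following property. Let Assumptions~\ref{ass:F}, \ref{ass:k}, \ref{ass:lip} and~\ref{ass:third} hold, let $N\ge d$, and set $\kappa=\log(2NM/\delta)$. Use independent step sizes $\gamma_n\sim\mathcal U_{\gamma,\delta}$ with
\[
\gamma\le\frac c{B^2(L+1)\kappa}.
\]
Then for every $n$,
\begin{equation}\label{eq:descentN}
\E\cF^N_{n+1}\le\E\cF_n^N-\frac\gamma2\E\KSD^2(\mu_n^N|\pi)+\frac{\E\cF_n^N+d+C\kappa}N .
\end{equation}
Consequently, for $1\le n\le N$,
\begin{equation}\label{eq:rateN}
\frac1n\sum_{j=0}^{n-1}\E\KSD^2(\mu_j^N|\pi)\le\frac{2e\,(\cF(\mu_0)+d+C\kappa)}{\gamma n}.
\end{equation}
\end{theorem}

With the Gaussian initialization and $\varepsilon\le1$, it suffices to take $n=N=\tilde\cO((L+1)d/\varepsilon)$. In other words, a squared KSD of $\tilde\cO(d/N)$ is reached after $N$ iterations, where \citet[Theorem 3]{liu2026} use $N^2$ iterations to reach $\cO(d/N)$. We assume more smoothness than they do, but $M$ enters only through its logarithm. We do not need their Assumption 2.4 on the diagonal of the kernel.

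\section{Conclusion}

SVGD can decrease the KL divergence even when its update is not invertible. With random step sizes, it obeys in expectation the same descent lemma as Euclidean gradient descent, and its complexity is linear in the initial error. With deterministic step sizes chosen in advance, the worst-case exponent is $3/2$.

Two questions remain open. We do not know whether a constant, dimension-free step size works for the Gaussian kernel with a Gaussian initialization. We also do not know whether the restriction $n\le N$ in \eqref{eq:rateN} can be replaced, for general kernels, by an additive error of order $1/N$.

\appendix
\part*{Appendix}

\section{Proof of Proposition~\ref{prop:score}}

Assumption~\ref{ass:F} gives $\ps{v,\nabla F(x)}-F(x)\le-F(x-v)+L\|v\|^2/2$. Exponentiating and integrating in $x$,
\[
\int e^{\ps{v,\nabla F}}d\pi\le e^{L\|v\|^2/2}\qquad\text{for all }v\in\R^d.
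\]
This sub-Gaussian bound on the score is known \citep{negrea2022,chewi2024}. Let $P$ be an orthogonal projection of rank $r$. Averaging over $v=Pz/\sqrt{2L}$ with $z\sim\cN(0,I)$ gives $\int e^{\|P\nabla F\|^2/(4L)}d\pi\le2^{r/2}$. By \eqref{eq:DV},
\begin{equation}\label{eq:proj}
\int\|P\nabla F\|^2d\mu\le2L\big(r+2\cF(\mu)\big).
\end{equation}
The case $r=d$ is the first claim.

By the case $r=1$ and the Cauchy--Schwarz inequality, every real $f\in L^2(\mu)$ satisfies
\[
\Big\|\int f\,\nabla F\,d\mu\Big\|^2\le2L(1+2\cF(\mu))\int f^2d\mu.
\]
Sum this over an orthonormal basis $(f_a)$ of $\cH_0$, which is separable because $\Phi$ is continuous. Since $\sum_af_a(x)^2=\|\Phi(x)\|^2_{\cH_0}\le B^2$, we obtain $\|\int\nabla F\,\Phi\,d\mu\|_{\cH}^2\le2LB^2(1+2\cF(\mu))$. The second claim follows because $\|\int\nabla\Phi\,d\mu\|_{\cH}\le B$. \qed

\section{Proof of Proposition~\ref{prop:taylor}}

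We need three lemmas. They are stated in $\R^m$, since Appendix~\ref{app:finite} uses them with $m=Nd$. The first is a change of variables for maps that need not be injective.

\begin{lemma}\label{lem:cv}
Let $U:\R^m\to\R$ satisfy Assumption~\ref{ass:F}, let $\Pi\propto e^{-U}$, and let $\KL(P|\Pi)<\infty$. Let $T=I-V$ with $V\in C^1(\R^m,\R^m)$, and assume that
\[
\psi\coloneqq-\ps{\nabla U,V}+\diver V+\tfrac L2\|V\|^2\in L^1(P).
\]
\begin{enumerate}
\item[(i)] If $T$ is injective, then $\KL(T\#P|\Pi)\le\KL(P|\Pi)+\int\big(\psi+\log^+\frac1{D(JV)}\big)dP$.
\item[(ii)] If $q\ge0$ is Borel and $\sum_{x\in T^{-1}(y)}D(JV(x))e^{-q(x)}\le1$ for all $y$, then
\[
\KL(T\#P|\Pi)\le\KL(P|\Pi)+\int\Big(\psi+q+2\log^+\frac1{D(JV)}\Big)dP .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=1$ in case (i) and $w=D(JV)e^{-q}$ in case (ii). In both cases, $\sum_{x\in T^{-1}(y)}w(x)\le1$ for all $y$. Let $\bar\psi$ be the integrand in the claimed bound. We may assume $\bar\psi\in L^1(P)$, since otherwise the bound is infinite.

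We have $U\circ T-U\le-\ps{\nabla U,V}+\frac L2\|V\|^2$ and $|\det JT|=D(JV)e^{-\diver V}$. Hence
\[
e^{-\bar\psi-U}\le e^{-U\circ T}\,|\det JT|\,w .
\]
The area formula \citep[Section 3.3]{evans2015} states that $\int\varphi\,|\det JT|\,dx=\int\sum_{x\in T^{-1}(y)}\varphi(x)\,dy$ for Borel $\varphi\ge0$. It gives $\int e^{f\circ T-\bar\psi}d\Pi\le\int e^fd\Pi$ for every bounded Borel $f$. Applying \eqref{eq:DV} to $f\circ T-\bar\psi$, we get
\[
\int f\,d(T\#P)-\log\int e^fd\Pi\le\KL(P|\Pi)+\int\bar\psi\,dP .
\]
Take the supremum over $f$.
\end{proof}

The second lemma is the key step. We attach disjoint sets to the preimages of a point and bound their Gaussian measures from below. The proof of disjointness is modeled on the classical one for normal segments to a set of positive reach \citep{federer1959}.

\begin{lemma}\label{lem:fiber}
Let $\rho\ge1$ and $E\subset\R^m$, and let $(A_x)_{x\in E}$ be $m\times m$ matrices with $\|A_x\|_{\HS}^2\le\rho$. Let $Z=-Z\subset\R^m$ be a Borel set of standard Gaussian measure at least $1/2$. Assume that $\Lambda>0$, $y\in\R^m$ and a symmetric matrix $\Sigma\succeq I$ satisfy:
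\begin{enumerate}
\item[(a)] $|\ps{z,(I-A_x)(x'-x)}|<\frac\Lambda2\|x'-x\|^2$ for all $z\in Z$ and all distinct $x,x'\in E$;
\item[(b)] $\log\det\Sigma\le\rho$, and $\Lambda^2\ps{x-y,\Sigma^{-1}(x-y)}\le2\rho$ for all $x\in E$.
\end{enumerate}
Then $\sum_{x\in E}D(A_x)\le e^{5\rho}$.
\end{lemma}

\begin{proof}
We may assume that $E$ is finite and that each $I-A_x$ is invertible. Define
\[
\Psi_x(z)\coloneqq\Lambda(x-y)+(I-A_x)^\top z .
\]
The sets $\Psi_x(Z)$, $x\in E$, are pairwise disjoint. Indeed, suppose that $\Psi_x(z)=\Psi_{x'}(z')$ with $z,z'\in Z$ and $u=x'-x\neq0$. Taking the inner product with $u$ and using (a) twice gives the contradiction
\[
\Lambda\|u\|^2=\ps{z,(I-A_x)u}-\ps{z',(I-A_{x'})u}<\Lambda\|u\|^2 .
\]

Fix $x\in E$, write $A=A_x$, and let $z\sim\cN(0,I)$ and $p=\mathbb P(z\in Z)\ge1/2$. By an affine change of variables, the mass of $\Psi_x(Z)$ under $\cN(0,\Sigma)$ is
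\begin{equation}\label{eq:mass}
\frac{p\,|\det(I-A)|}{\sqrt{\det\Sigma}}\ \E\Big[\exp\Big(\tfrac12\|z\|^2-\tfrac12\ps{\Psi_x(z),\Sigma^{-1}\Psi_x(z)}\Big)\,\Big|\,z\in Z\Big].
\end{equation}
In the exponent, the term linear in $z$ has conditional mean zero because $Z$ is symmetric. By (b) and $\Sigma^{-1}\preceq I$, the remaining terms add up to at least
\[
-\rho+\tfrac12\|z\|^2-\tfrac12\|(I-A)^\top z\|^2=-\rho+\ps{z,Az}-\tfrac12\|A^\top z\|^2 .
\]
The variable $Y=\ps{z,Az}$ has mean $\tr A$ and variance at most $2\|A\|_{\HS}^2\le2\rho$. Therefore
\[
\big|\E[Y\,|\,z\in Z]-\tr A\big|=\frac{|\mathrm{Cov}(Y,\mathbf 1_Z(z))|}p\le\sqrt{2\rho}\,\sqrt{\frac{1-p}p}\le\sqrt{2\rho}.
\]
Also, $\E[\frac12\|A^\top z\|^2\,|\,z\in Z]\le\rho/(2p)\le\rho$. By Jensen's inequality, \eqref{eq:mass} is at least
\[
\tfrac12D(A)\exp\big(-\tfrac52\rho-\sqrt{2\rho}\big)\ge D(A)\,e^{-5\rho},
\]
where we used $\rho\ge1$ and $\log2+\frac52+\sqrt2<5$. The masses of disjoint sets add up to at most one.
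\end{proof}

The third lemma averages the determinant over the step size. For $\zeta\in\mathbb C$, let $\theta(\zeta)\coloneqq\log^+\frac1{2|1-\zeta|}$.

\begin{lemma}\label{lem:log}
Let $A$ be a real square matrix with complex eigenvalues $\zeta_i$, counted with multiplicity. For $t>0$,
\begin{equation}\label{eq:logD}
\log^+\frac1{D(tA)}\le t^2\sum_i|\zeta_i|^2\big(1+4\theta(t\zeta_i)\big),\qquad\text{and}\qquad\sum_i|\zeta_i|^2\le\|A\|_{\HS}^2 .
\end{equation}
For every $\zeta\in\mathbb C$ and $t\sim\mathcal U_{\gamma,\delta}$, we have $\E\,\theta(t\zeta)\le1+\log(2/\delta)$ and $\E\,e^{\theta(t\zeta)/2}\le3/\sqrt\delta$.
\end{lemma}

\begin{proof}
The second inequality in \eqref{eq:logD} is Schur's inequality. For the first, write $-\log D(tA)=\sum_i\ell(t\zeta_i)$, where $\ell(\zeta)=-\log|1-\zeta|-\mathrm{Re}\,\zeta$. Let $r=|1-\zeta|$. Then $\ell(\zeta)\le r-1-\log r$ and $|r-1|\le|\zeta|$. If $r\ge1/2$, then $r-1-\log r\le(r-1)^2\le|\zeta|^2$. If $r<1/2$, then $|\zeta|>1/2$ and
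\[
r-1-\log r\le\log2-\tfrac12+\theta(\zeta)\le\tfrac14+\theta(\zeta)\le|\zeta|^2(1+4\theta(\zeta)).
\]
This proves \eqref{eq:logD}.

For the last claim we may assume $\zeta\ne0$. Let $t_0=\mathrm{Re}(1/\zeta)$. If $t\le\gamma$ and $\theta(t\zeta)>0$, then $|\zeta|>1/(2\gamma)$, so that $2|1-t\zeta|=2|\zeta|\,|t-1/\zeta|\ge|t-t_0|/\gamma$. Hence $\theta(t\zeta)\le\log^+(\gamma/|t-t_0|)$ for all $t\in(0,\gamma]$. The mean of a nonincreasing function of $|t-t_0|$ over an interval of length $\delta\gamma$ is largest when the interval is centered at $t_0$. The two expectations are thus at most
\[
\frac2\delta\int_0^{\delta/2}\log\frac1u\,du=1+\log\frac2\delta
\qquad\text{and}\qquad
\frac2\delta\int_0^{\delta/2}\frac{du}{\sqrt u}=\frac{2\sqrt2}{\sqrt\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:taylor}]
We may assume $g\ne0$. Let $T=I-tg$ and $\rho=t^2B^2\|g\|_{\cH}^2$. Denote by $\zeta_i(x)$ the eigenvalues of $Jg(x)$, and set
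\[
\Theta(t)\coloneqq\frac1{B^2\|g\|_{\cH}^2}\int\sum_i|\zeta_i(x)|^2\,\theta\big(t\zeta_i(x)\big)\,d\mu(x).
\]
The weights in this average do not depend on $t$. Their total mass is at most one by \eqref{eq:g} and \eqref{eq:logD}. After placing the missing mass at $\zeta=0$, Lemma~\ref{lem:log} and Jensen's inequality give \eqref{eq:Theta}. If $\rho\le1/4$, then $|t\zeta_i|\le1/2$ and $\Theta(t)=0$.

We apply Lemma~\ref{lem:cv} with $U=F$, $P=\mu$ and $V=tg$. The function $\psi$ is integrable by Proposition~\ref{prop:score}. By \eqref{eq:g}, \eqref{eq:stein} and \eqref{eq:logD},
\begin{equation}\label{eq:two}
\int\psi\,d\mu\le-t\ps{h_\mu,g}_{\cH}+\frac L2\rho,\qquad
\int\log^+\frac1{D(tJg)}\,d\mu\le\rho\big(1+4\Theta(t)\big).
\end{equation}

\emph{Case $\rho<1$.} The map $tg$ is a strict contraction, so $T$ is injective. Lemma~\ref{lem:cv}(i) and \eqref{eq:two} give both part (i) and \eqref{eq:taylor}.

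\emph{Case $\rho\ge1$.} We first prove \eqref{eq:fiber}. Fix $y$, write $g=G\Phi$, and apply Lemma~\ref{lem:fiber} with
\[
E=T^{-1}(y),\quad A_x=tJg(x),\quad\Lambda=\sqrt{2\rho},\quad Z=\{z:tB\|G^*z\|_{\cH_0}<\Lambda\},\quad\Sigma=I+t^2B^2GG^* .
\]
For $z\sim\cN(0,I)$ we have $\E\,t^2B^2\|G^*z\|_{\cH_0}^2=\rho$, so $Z$ has measure at least $1/2$ by Markov's inequality.

To check (a), let $x,x'\in E$ and $u=x'-x$. Then $u=t(g(x')-g(x))$, so that
\[
(I-A_x)u=tG\Big(\Phi(x')-\Phi(x)-\sum_iu_i\,\partial_i\Phi(x)\Big).
\]
By Assumption~\ref{ass:lip}, the vector in parentheses has norm at most $B\|u\|^2/2$. Hence $|\ps{z,(I-A_x)u}|\le\frac12tB\|G^*z\|_{\cH_0}\|u\|^2$, which gives (a).

To check (b), note that $\log\det\Sigma\le\tr(t^2B^2GG^*)=\rho$. For $x\in E$ we have $x-y=tG\Phi(x)$. Thus $(x-y)(x-y)^\top\preceq t^2B^2GG^*\preceq\Sigma$, which means that $\ps{x-y,\Sigma^{-1}(x-y)}\le1$.

This proves \eqref{eq:fiber}. Lemma~\ref{lem:cv}(ii) now applies with $q=5\rho$, and \eqref{eq:two} gives \eqref{eq:taylor}.
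\end{proof}

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:det}}

Write $K_n=\KSD(\mu_n|\pi)$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $\cF(\mu_n)<\infty$. Let $\Theta_n$ be the function given by Proposition~\ref{prop:taylor} for $\mu=\mu_n$ and $g=h_{\mu_n}$. It is determined by $\gamma_0,\dots,\gamma_{n-1}$, and
\begin{equation}\label{eq:onestep}
\cF(\mu_{n+1})\le\cF(\mu_n)-\gamma_nK_n^2+\gamma_n^2B^2\big(\tfrac L2+7+8\Theta_n(\gamma_n)\big)K_n^2 .
\end{equation}
By \eqref{eq:Theta}, $\Theta_n(\gamma_n)$ is almost surely finite. By induction, so is every $\cF(\mu_n)$.

(i) We have $\E\gamma_n\ge3\gamma/4$ and $\gamma_n\le\gamma$. The conditional expectation of the right-hand side of \eqref{eq:onestep} is therefore at most
\[
\cF(\mu_n)-\tfrac34\gamma K_n^2+\gamma^2B^2\big(\tfrac L2+15+8\log\tfrac2\delta\big)K_n^2 .
\]
Under \eqref{eq:step}, the last term is at most $\gamma K_n^2/4$.

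(ii) Let $s=2\log\frac{3(1+\cF(\mu_0))}{p\sqrt\delta}$, so that $\gamma B^2(\frac L2+7+8s)\le\frac12$. Call iteration $n$ \emph{bad} if $\Theta_n(\gamma_n)>s$, and \emph{long} if $\gamma BK_n>1/2$. By \eqref{eq:onestep}, the claimed inequality holds at every iteration that is not bad. Only long iterations can be bad.

A long iteration that is not bad decreases $\cF$ by at least $\frac\gamma4K_n^2\ge1/(16\gamma B^2)\ge1$. Hence the first bad iteration, if there is one, is among the first $\lfloor\cF(\mu_0)\rfloor+1$ long iterations. Whether iteration $n$ is long is decided before $\gamma_n$ is drawn. By \eqref{eq:Theta} and Markov's inequality, each long iteration is bad with conditional probability at most $3e^{-s/2}/\sqrt\delta=p/(1+\cF(\mu_0))$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Suppose that $\cF(\mu_n)\le\cF(\mu_0)$. Proposition~\ref{prop:score} and the condition on $\gamma$ give $\gamma BK_n\le1/2$ and $\gamma B^2(\frac L2+1)\le1/2$. Proposition~\ref{prop:taylor}(i) then gives $\cF(\mu_{n+1})\le\cF(\mu_n)-\frac\gamma2K_n^2\le\cF(\mu_0)$. The result follows by induction.
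\end{proof}

\section{Proof of Theorem~\ref{th:lower}}

Let $R=\sqrt\Delta/3$, so that $R\ge\max(12,\log(1/\varepsilon))$ and $n\le R^3/(24\varepsilon)$. Let $m$ be the first index $j<n$ with $\gamma_j\ge1/R$, and let $m=n$ if there is none. We build an instance on which the first $m$ steps are too short to reach the target, and the next step collapses the first coordinate to a point.

\paragraph{Reduction to one dimension.} Use the coordinate $s=x_1-R$ and the kernel $k(x,y)=\phi(x_1-R)\phi(y_1-R)$, with $\phi$ defined below. Under $\mu_0$, let $s$ have law $\nu_0$, and let $(x_2,\dots,x_d)$ be an independent standard Gaussian vector. The last $d-1$ components of $h_{\mu_j}$ vanish, so only $s$ moves. Its law satisfies
\begin{equation}\label{eq:1d}
\nu_{j+1}=\big(I-\gamma_j\,c(\nu_j)\,\phi\big)\#\nu_j,\qquad c(\nu)\coloneqq\int\sigma\,d\nu,\qquad\sigma(s)\coloneqq(s+R)\phi(s)-\phi'(s).
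\end{equation}
Moreover, any $\mu$ with a first moment has $\KSD(\mu|\pi)\ge\int\sigma(x_1-R)\,d\mu(x)$. We will ensure that $c(\nu_j)\ge2\sqrt\varepsilon$ for all $j\le n$.

\paragraph{The function $\phi$.} Let $\nu_\star$ have density $6s(1-s)$ on $[0,1]$. We will have $\phi(s)=1+as$ on $[0,1]$ for some $a\in(0,1]$. Then
\[
c(\nu_\star)=R+\tfrac12+a\big(\tfrac R2-\tfrac7{10}\big)\ge R.
\]
If $m<n$, the intermediate value theorem gives $a\in(0,1]$ with $\gamma_m\,a\,c(\nu_\star)=1$. If $m=n$, take $a=1$.

Let $\alpha=2\sqrt\varepsilon/R$. On $[0,\infty)$, define $\phi$ by $\phi(0)=1$ and
\[
\phi'(s)=\begin{cases}a\min(1,2-s),&0\le s\le2,\\ -\beta\min\big(1,\,s-2,\,(R-s)_+\big)\,\phi(s),&s\ge2,\end{cases}
\qquad\beta\coloneqq\frac{\log(\phi(2)/\alpha)}{R-3}.
\]
Here $\phi(2)=1+3a/2\le5/2$. The conditions on $R$ give $\log(5R/4)\le R/2-3$ and $\log(1/\sqrt\varepsilon)\le R/2$, so $0<\beta\le1$. By the choice of $\beta$, $\phi=\alpha$ on $[R,\infty)$. For $s\le0$, put $u=s+1/a$ and
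\[
\phi(s)=\begin{cases}au-(1+a)\,u\,(1-u)_+^2,&0\le u\le1/a,\\-\sin u,&u\le0.\end{cases}
\]
Then $\phi$ is $C^1$, both $|\phi|$ and $|\phi'|$ are at most $3$, and $\phi'$ is $8$-Lipschitz. So $k$ satisfies Assumptions~\ref{ass:k} and~\ref{ass:lip} with $B=8$.

We have $\sigma\ge R-1$ on $[0,2]$ and $\sigma\ge R\alpha$ on $[2,\infty)$. Altogether,
\begin{equation}\label{eq:phi}
\alpha\le\phi\le\tfrac52,\quad|\phi'|\le\phi,\quad\sigma\ge2\sqrt\varepsilon\quad\text{on }[0,\infty);\qquad\phi(-1/a)=0,\quad\sigma(-1/a)=1 .
\end{equation}

\paragraph{The trajectory.} Set $\nu_m=\nu_\star$. If $m<n$, the update \eqref{eq:1d} at time $m$ sends every $s\in[0,1]$ to $s-(1+as)/a=-1/a$. Since $\phi(-1/a)=0$, it follows that $\nu_j=\delta_{-1/a}$ and $c(\nu_j)=1\ge2\sqrt\varepsilon$ for all $j>m$.

We construct $\nu_{m-1},\dots,\nu_0$ backward in time, each with compact support in $[0,\infty)$. For $b\ge0$, the map $T_b=I-b\phi$ is convex on $[0,2]$, has derivative at least $1$ on $[2,\infty)$, and satisfies $T_b(0)=-b$. Therefore each $y\ge0$ has a unique preimage $\tau_b(y)$ in $[0,\infty)$, and $T_b'>0$ at that point. This preimage is continuous in $(b,y)$ and is at most $y+5b/2$.

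Given $\nu_{j+1}$ with $j<m$, the function $b\mapsto\gamma_j\,c(\tau_b\#\nu_{j+1})$ is continuous and positive. Since $\sigma(s)-\alpha s$ is bounded on $[0,\infty)$, this function is at most a constant plus $\frac52\gamma_j\alpha b$, and $\frac52\gamma_j\alpha<1$. It thus has a fixed point $b_j>0$. Set $\nu_j=\tau_{b_j}\#\nu_{j+1}$. Then \eqref{eq:1d} holds at time $j$. By \eqref{eq:phi}, $c(\nu_j)\ge2\sqrt\varepsilon$ for all $j\le m$.

\paragraph{The initial KL divergence.} For $s_m\in[0,1]$, define $s_j=\tau_{b_j}(s_{j+1})$, so that $s_j=s_{j+1}+b_j\phi(s_j)$. Let $p_j=\alpha\sum_{i=j}^{m-1}b_i$. Since $\phi\ge\alpha$ on $[0,\infty)$, with equality on $[R,\infty)$, backward induction gives
\[
p_j\le s_j\le R+p_j .
\]
If $p_j\ge R$, then $\nu_j$ is supported in $[R,R+p_j]$, where $\sigma(s)=\alpha(s+R)\le3\alpha p_0$. For such $j$,
\[
p_j-p_{j+1}=\alpha\gamma_j\,c(\nu_j)\le3\alpha^2p_0/R=12\varepsilon p_0/R^3 .
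\]
Summing up to the first index at which $p_j<R$ gives $p_0\le R+12n\varepsilon p_0/R^3\le R+p_0/2$. Hence $p_0\le 2R$, and $\nu_0$ is supported in $[0,3R]$.

By \eqref{eq:phi}, $0<T_{b_j}'(s_j)\le1+b_j\phi(s_j)\le e^{s_j-s_{j+1}}$. The density of $\nu_0$ at $s_0$ is $6s_m(1-s_m)\prod_{j<m}T_{b_j}'(s_j)$, so it is at most $\frac32e^{3R}$. Since $0\le x_1\le4R$ on the support of $\mu_0$,
\[
\cF(\mu_0)\le\log\tfrac32+3R+\tfrac12(4R)^2+\tfrac12\log(2\pi)\le9R^2=\Delta .
\]
By linearity of $c$, this proves the theorem with the kernel $k$, except for its last sentence.

\paragraph{Enlarging the RKHS.} Keep $\mu_0$ and use the kernel $k+\eta k_{\mathrm G}$ with $\eta\in(0,1]$. The squared constants in Assumptions~\ref{ass:k} and~\ref{ass:lip} add, and $64+3\le9^2$. The squared KSD is also additive in the kernel, so it is at least the squared KSD for $k$.

Let $X_j^\eta$ be the composition of the first $j$ update maps, and let $\mu_j^\eta=X_j^\eta\#\mu_0$. We claim that $X_j^\eta\to X_j^0$ uniformly as $\eta\to0$. Suppose this holds for $j$. The part of $h_{\mu_j^\eta}$ coming from $\eta k_{\mathrm G}$ is uniformly $\cO(\eta)$, because the first moment of $\mu_j^\eta$ stays bounded. The part coming from $k$ is the bounded Lipschitz function $\phi(x_1-R)$ times a constant vector. That vector is the $\mu_j^\eta$-integral of a continuous function with linear growth, so it converges by dominated convergence. Hence the claim holds for $j+1$.

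For $\eta$ small enough, it follows that $\int\sigma(x_1-R)\,d\mu_j^\eta>\sqrt\varepsilon$ for all $j\le n$. The same inequality then holds for every convex combination of these measures. \qed

\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}

In this section, $C_1,C_2,\dots$ are universal constants. For $\bx=(x_1,\dots,x_N)\in\R^{Nd}$, let $h_\bx$ denote $h_\mu$ for $\mu=\frac1N\sum_i\delta_{x_i}$. One iteration with step size $t$ is the map $T=I-tv$, where
\[
v(\bx)_i=h_\bx(x_i)=\frac1N\sum_jb(x_i,x_j),\qquad b(x,y)\coloneqq k(x,y)\nabla F(y)-\nabla_yk(x,y).
\]
The potential of $\pi^{\otimes N}$ is $U(\bx)=\sum_iF(x_i)$, which satisfies Assumption~\ref{ass:F} with the same $L$. Define
\[
K(\bx)=\|h_\bx\|_{\cH},\qquad S(\bx)^2=\frac1N\sum_j\|\nabla F(x_j)\|^2+(L+1)^2d,\qquad Q=1+\gamma^2B^2\big(NK^2+B^2S^2\big).
\]
Note that $S\ge L+1$ and $K\le B(1+S)$.

\begin{lemma}\label{lem:v}
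For all $\bx,\bu\in\R^{Nd}$,
\begin{gather}
\gamma^2\|Jv\|_{\HS}^2\le4Q,\qquad\|v\|^2\le NB^2K^2,\qquad
\big|\diver v-\ps{\nabla U,v}+NK^2\big|\le\frac{2B^2S^2}{L+1},\label{eq:v1}\\
\|v(\bx+\bu)-v(\bx)-Jv(\bx)\bu\|\le8M\sqrt N\,B^2S(\bx)\,\|\bu\|^2 .\label{eq:v2}
\end{gather}
\end{lemma}

\begin{proof}
The $(i,j)$ block of $Jv$ is $\mathbf 1_{i=j}\,Jh_\bx(x_i)+W_{ij}/N$, where
\[
W_{ij}=\nabla F(x_j)\nabla_yk(x_i,x_j)^\top+k(x_i,x_j)H_F(x_j)-\nabla_y^2k(x_i,x_j).
\]
Since $k(x,y)=\ps{\Phi(x),\Phi(y)}_{\cH_0}$, Assumptions~\ref{ass:k} and~\ref{ass:lip} bound $|k|$, $\|\nabla_yk\|$ and $\|\nabla_y^2k\|_{\op}$ by $B^2$. Hence
\[
\|W_{ij}\|_{\HS}\le B^2\big(\|\nabla F(x_j)\|+(L+1)\sqrt d\big),\qquad|\tr W_{ii}|\le B^2\big(\|\nabla F(x_i)\|+(L+1)d\big).
\]
With \eqref{eq:g}, this gives $\|Jv\|_{\HS}^2\le2NB^2K^2+4B^4S^2$ and $\|v\|^2\le NB^2K^2$. By \eqref{eq:stein} for the empirical measure,
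\[
\diver v-\ps{\nabla U,v}+NK^2=\frac1N\sum_i\tr W_{ii}.
\]
The absolute value of the right-hand side is at most $B^2(S+(L+1)d)\le2B^2S^2/(L+1)$. This proves \eqref{eq:v1}.

For \eqref{eq:v2}, consider an increment $(u,u')$ of $(x,y)$, and let $\xi=\|u\|^2+\|u'\|^2$. The increment of $k$ is at most $B^2(\|u\|+\|u'\|)$, and its first order Taylor remainder is at most $\frac12B^2(\|u\|+\|u'\|)^2\le B^2\xi$. The remainder of $b$ is a sum of four terms:
\begin{itemize}
\item the remainder of $k$ times $\nabla F(y)$, at most $B^2\|\nabla F(y)\|\xi$;
\item the product of the increments of $k$ and $\nabla F$, at most $2B^2L\xi$;
\item $k(x,y)$ times the remainder of $\nabla F$, at most $B^2M\xi/2$;
\item the remainder of $-\nabla_yk$, at most $B^2M\xi/2$.
\end{itemize}
Since $\|\nabla F(x_j)\|\le\sqrt NS$, the remainder of $b$ at $(x_i,x_j)$ is at most $4M\sqrt NB^2S\,(\|u_i\|^2+\|u_j\|^2)$. Average over $j$ and sum over $i$.
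\end{proof}

The next lemma replaces \eqref{eq:fiber}. Its proof uses two standard facts \citep[Sections 7.3 and 7.4]{vershynin2018}. First, a $d\times N$ matrix $\bz$ with independent standard Gaussian entries has $\E\|\bz\|_{\op}\le\sqrt N+\sqrt d$, which is at most $2\sqrt N$ here. Second, let $\omega(E)=\E\sup_{\bx\in E}\ps{\bz,\bx}$ be the Gaussian width of a finite set $E\subset\R^{Nd}$, which is invariant under translations. By Sudakov's inequality, $E$ is covered by at most $\exp(C_1\omega(E)^2/\eta^2)$ balls of radius $\eta$ centered in $E$.

\begin{lemma}\label{lem:fiberN}
For $0<t\le\gamma$, $\by\in\R^{Nd}$ and $r\ge1$,
\[
\sum_{\bx\,:\,T(\bx)=\by,\ Q(\bx)\le r}D\big(tJv(\bx)\big)\le\exp\big(C_2\,r\log(2NM)\big).
\]
\end{lemma}

\begin{proof}
Let $E$ be a finite nonempty subset of the range of summation. On $E$,
\begin{equation}\label{eq:level}
tBK\le\sqrt{r/N},\qquad tB^2S\le\sqrt r .
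\end{equation}
We cover $E$ by small balls and apply Lemma~\ref{lem:fiber} in each of them. Let $z_1,\dots,z_N$ be the columns of $\bz$. For $g=G\Phi\in\cH$ and $f_1,\dots,f_N\in\cH_0$,
\begin{equation}\label{eq:op}
\sum_i\ps{z_i,Gf_i}=\Big\langle g,\sum_iz_if_i\Big\rangle_{\cH}\le\|g\|_{\cH}\,\|\bz\|_{\op}\Big(\sum_i\|f_i\|_{\cH_0}^2\Big)^{1/2}.
\end{equation}

\emph{Step 1: a first covering.} For $\bx\in E$ we have $x_i-y_i=th_\bx(x_i)$. By \eqref{eq:op} with $f_i=\Phi(x_i)$ and by \eqref{eq:level}, $\ps{\bz,\bx-\by}\le\sqrt r\,\|\bz\|_{\op}$. Thus $\omega(E)\le2\sqrt{Nr}$, and $E$ is covered by $e^{4C_1r}$ balls of radius $\sqrt N$ centered in $E$.

\emph{Step 2: halving the radius.} Fix $\bx\in E$. For $\bx'\in E$, let $\bu=\bx'-\bx$ and $f_i=\Phi(x_i')-\Phi(x_i)$, so that $\sum_i\|f_i\|^2_{\cH_0}\le B^2\|\bu\|^2$. Since $T(\bx')=T(\bx)$,
\[
u_i=t\big(h_{\bx'}(x_i')-h_{\bx'}(x_i)\big)+t\,(h_{\bx'}-h_\bx)(x_i).
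\]
Moreover, $h_{\bx'}-h_\bx=\frac1N\sum_j\nabla F(x_j)f_j+\chi$, where
\[
\chi=\frac1N\sum_j\Big[\big(\nabla F(x_j')-\nabla F(x_j)\big)\Phi(x_j')-\nabla\Phi(x_j')+\nabla\Phi(x_j)\Big],\qquad\|\chi\|_{\cH}\le\frac{B(L+1)\|\bu\|}{\sqrt N}.
\]
Using \eqref{eq:op} for the first term and the Cauchy--Schwarz inequality for the other two,
\[
\ps{\bz,\bu}\le tB\|\bu\|\bigg[K(\bx')\|\bz\|_{\op}+\frac1N\Big(\sum_j\Big\|\sum_i\ps{z_i,\nabla F(x_j)}\Phi(x_i)\Big\|_{\cH_0}^2\Big)^{1/2}+\frac{L+1}{\sqrt N}\Big\|\sum_iz_i\Phi(x_i)\Big\|_{\cH}\bigg].
\]
The last two terms in the bracket do not depend on $\bx'$. By independence of the $z_i$, their second moments are at most $\frac{B^2}N\sum_j\|\nabla F(x_j)\|^2$ and $B^2(L+1)^2d$. Each therefore has mean at most $BS(\bx)$.

By \eqref{eq:level}, the set of points of $E$ within distance $\eta$ of $\bx$ has Gaussian width at most $4\eta\sqrt r$. It is thus covered by $e^{64C_1r}$ balls of radius $\eta/2$ centered in $E$. Starting from Step 1 and halving $\lceil\log_2(24MN^2)\rceil$ times, we cover $E$ by $\exp(C_3r\log(2NM))$ balls of radius $\eta_0=1/(24MN^{3/2})$.

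\emph{Step 3: one small ball.} For $\bx,\bx'\in E$ and $\bu=\bx'-\bx$, we have $(I-tJv(\bx))\bu=t(v(\bx')-v(\bx)-Jv(\bx)\bu)$. By \eqref{eq:v2} and \eqref{eq:level}, its norm is at most $8M\sqrt{Nr}\,\|\bu\|^2$. Apply Lemma~\ref{lem:fiber} to the points of $E$ in one ball of the covering, taking for $y$ the center of the ball and
\[
A_\bx=tJv(\bx),\quad\rho=4r,\quad\Sigma=I,\quad Z=\{\bz\in\R^{Nd}:\|\bz\|^2<2Nd\},\quad\Lambda=24MN^{3/2}\sqrt r .
\]
We have $\|A_\bx\|_{\HS}^2\le\rho$ by \eqref{eq:v1}, and $Z$ has Gaussian measure at least $1/2$ by Markov's inequality. Condition (a) holds because $\|\bz\|<\sqrt2N$ on $Z$ and $8\sqrt2<12$. Condition (b) holds because $\Lambda^2\eta_0^2=r$. So each ball contributes at most $e^{20r}$ to the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Let $q=(1+C_2\log(2NM))\lceil Q\rceil$. Splitting $T^{-1}(\by)$ according to the value of $\lceil Q\rceil$, Lemma~\ref{lem:fiberN} gives
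\[
\sum_{\bx\in T^{-1}(\by)}D(tJv(\bx))\,e^{-q(\bx)}\le\sum_{r\ge1}e^{-r}\le1 .
\]
Condition on $\gamma_0,\dots,\gamma_{n-1}$ and suppose that $\cF_n^N<\infty$. Inequality \eqref{eq:proj} for $\pi^{\otimes N}$, together with $4L\le(L+1)^2$, gives
\begin{equation}\label{eq:S}
\int\frac{S^2}{(L+1)^2}\,dP_n\le\frac{2L(d+2\cF_n^N)}{(L+1)^2}+d\le\cF_n^N+\frac32d .
\end{equation}
In particular $S^2$, $K^2$ and $Q$ are $P_n$-integrable, so Lemma~\ref{lem:cv}(ii) applies with $V=tv$.

For $t\sim\mathcal U_{\gamma,\delta}$, Lemma~\ref{lem:log} and \eqref{eq:v1} give $\E\log^+\frac1{D(tJv)}\le4Q\,(5+4\log\frac2\delta)$. Hence $q+2\,\E\log^+\frac1{D(tJv)}\le C\kappa Q$ for a universal constant $C\ge1$. Averaging Lemma~\ref{lem:cv}(ii) over $t=\gamma_n$ and using \eqref{eq:v1},
\[
N\big(\E[\cF_{n+1}^N\,|\,\gamma_0,\dots,\gamma_{n-1}]-\cF_n^N\big)\le\int\Big(-\frac34\gamma NK^2+\frac{2\gamma B^2S^2}{L+1}+\frac L2\gamma^2B^2NK^2+C\kappa Q\Big)dP_n .
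\]
Take $c=1/(6C)$, and note that $\kappa\ge1$. The condition on $\gamma$ gives $\gamma B^2(\frac L2+C\kappa)\le\frac14$, so the terms containing $K^2$ add up to at most $-\frac\gamma2NK^2$. The terms containing $S^2$ add up to at most
\[
(2c+Cc^2)\frac{S^2}{(L+1)^2}\le\frac{S^2}{2(L+1)^2}.
\]
By \eqref{eq:S}, their integral is at most $\cF_n^N+d$. The remaining term is $C\kappa$. By induction, each $\cF_n^N$ has a finite expectation, and \eqref{eq:descentN} follows.

Finally, let $a_n=\E\cF_n^N+d+C\kappa$. Inequality \eqref{eq:descentN} reads $a_{n+1}\le(1+\frac1N)a_n-\frac\gamma2\E\KSD^2(\mu_n^N|\pi)$. By induction,
\[
a_n+\frac\gamma2\sum_{j=0}^{n-1}\E\KSD^2(\mu_j^N|\pi)\le\Big(1+\frac1N\Big)^na_0 .
\]
For $n\le N$ the right-hand side is at most $e\,a_0$, which proves \eqref{eq:rateN}.
\end{proof}

\end{document}
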